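\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Constant Spectral Gap Gives Linear Sample Complexity for Non-Degenerate, Bounded-Weight Restricted Boltzmann Machines of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a Restricted Boltzmann Machine (RBM) can store if its Gibbs sampler is required to mix. Consider RBMs with $n$ visible units, bounded individual weights, visible marginals bounded away from $0$ and $1$, and a constant spectral gap. The number of hidden units and the biases are unrestricted. We prove that, for any fixed loss in log-likelihood per visible unit, every such RBM can be replaced by an energy-based model with one hidden layer of width $O(n)$. Consequently $O(n)$ examples suffice to learn it to that accuracy, by a computationally unrestricted estimator, and this order is optimal. The result relies on the hidden units being conditionally independent. With one softmax hidden unit instead, a small constant gap $\delta$ can require $n^{\exp(\Omega(1/\delta))}$ examples, and a gap of order $1/\log n$ can require $\exp(\Omega(n/\log n))$.
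\end{abstract}

\section{Introduction}
A Restricted Boltzmann Machine (RBM)~\cite{smolensky,hinton} is a distribution over a visible vector $v\in\{0,1\}^n$, whose entries we call pixels, and a hidden vector $h\in\{0,1\}^{n_H}$:
\begin{equation}\label{e:rbm}
p(v,h)\ \propto\ \exp\big(v^{\mathsf T}Wh+b^{\mathsf T}v+a^{\mathsf T}h\big).
\end{equation}
With enough hidden units an RBM approximates any distribution of $v$~\cite{leroux}, including an arbitrary list of memorized examples. Training and sampling, however, rely on a Gibbs sampler, which is useful only if it mixes. We study how much of this capacity is left when it does.

The question comes from Savarese, Kakodkar and Ribeiro~\cite{skr}. They run the Gibbs sampler in tours that start and end in a stopping set built from the training data. On MNIST they find that tours get longer as hidden units are added, and that almost all one-step tours return to the hidden state they started from. They interpret this as memorization. They conjecture that an RBM forced to travel between distinct hidden states, in tours of moderate length, might learn to generate new digits.

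\paragraph{Mixing as a limit on capacity.}
We study a statistical version of this conjecture. We measure the mobility of the chain by its spectral gap $\delta$, the parameter in the error bound of~\cite{skr}. We measure capacity by the number of examples needed to match a model's test log-likelihood to within $\varepsilon$ per pixel.

The usual bounds on this number grow with the number of parameters or with the norms of the weights. A spectral gap bounds neither the number of hidden units nor the $\ell_1$ norm of the weights at a pixel. We show that a constant gap nevertheless makes the capacity linear in $n$, provided that individual weights are bounded and no pixel is nearly constant.

\paragraph{Contributions.}
{\bf (1)} Under these assumptions, the squared weights at each pixel, weighted by hidden activity, have a sum bounded independently of $n$ and $n_H$ (Theorem~\ref{t:load}).
{\bf (2)} This bound and the gap allow the RBM to be compressed to a network of width $O(n)$, at a loss of $\varepsilon$ per pixel (Theorem~\ref{t:compress}).
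{\bf (3)} For fixed parameters the class is learnable from $O(n)$ examples, and the order $n$ cannot be improved (Theorems~\ref{t:learn} and~\ref{t:lower}).
{\bf (4)} The same assumptions give no such bound for a softmax hidden layer. There the exponent of $n$ is at least exponential in $1/\delta$ (Theorem~\ref{t:softmax}).

\section{Compressing RBMs with a Spectral Gap}
We first show that the gap limits the total influence of the hidden layer on each pixel, and then use this limit to compress the model. All proofs are in the appendix.

\paragraph{Preliminaries.}
Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Let $\sigma(u)=1/(1+e^{-u})$ and $\spl(u)=\log(1+e^u)$. Let $w_j$ be the $j$-th column of $W$. The inputs of hidden unit $j$ and of pixel $i$ are
\[
u_j=w_j\cdot v+a_j,\qquad \theta_i=\sum_j W_{ij}h_j+b_i .
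\]
Given $v$, the $h_j$ are independent with means $\sigma(u_j)$. Given $h$, the $v_i$ are independent with means $\sigma(\theta_i)$. We also write $p$ for the visible marginal, so that
\[
p(v)\propto e^{F(v)},\qquad F(v)=b\cdot v+\sum_j\spl(u_j).
\]
The divergence $\KL(p\|q)$ is the expected test log-likelihood lost by using $q$ in place of $p$.

\begin{definition}[Spectral gap]\label{d:gap}
A joint law of $(v,h)$ has gap at least $\delta\in(0,1]$ if, for all $f$ and $g$,
\begin{equation}\label{e:gap}
\delta\Var f(v)\le \E\Var(f(v)\mid h),\qquad
\delta\Var g(h)\le \E\Var(g(h)\mid v).
\end{equation}
\end{definition}
The two families of inequalities are equivalent, because the two conditional expectation operators are adjoint. Each says that the second eigenvalue of the Gibbs chain $v\to h\to v'$ is at most $1-\delta$~\cite{lwk}. We assume this only for the model itself, and not for its conditionals or tilts.

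Replacing $h_j$ by $1-h_j$ changes the sign of $w_j$ and adjusts the biases. It preserves the visible marginal and the gap. We therefore assume throughout that $\mu_j:=\E h_j\le 1/2$.

\begin{definition}[Load]
The load of pixel $i$ is $A_i=\sum_j\mu_jW_{ij}^2$. The load of the RBM is $\frac1n\sum_iA_i$.
\end{definition}

\begin{definition}
For $B\ge1$ and $\nu\in(0,1/2]$, the class $\cR_n(\delta,B,\nu)$ consists of all RBMs with $n$ pixels, gap at least $\delta$, weights $|W_{ij}|\le B$, and marginals $\E v_i\in[\nu,1-\nu]$. The biases and the number of hidden units are arbitrary.
\end{definition}

A bound on the individual weights does not limit capacity by itself.

\begin{proposition}\label{p:dense}
For every $B>0$, the visible marginals of RBMs with $|W_{ij}|\le B$ are dense among all distributions on $\{0,1\}^n$.
\end{proposition}

\subsection{The Gap Bounds the Load}

\begin{theorem}[Load Bound]\label{t:load}
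In every RBM of $\cR_n(\delta,B,\nu)$, every pixel has load
\[
A_i\le B^2\exp\big(C\delta^{-3/2}\nu^{-1/2}\big).
\]
\end{theorem}

The gap forces $\theta_i$ to be small part of the time, since otherwise pixel $i$ would rarely change. The difficulty is to rule out that $\theta_i$ is enormous the rest of the time. For this we apply~\eqref{e:gap} to $\log(B+|\theta_i|)$. Given $v$, its variance is at most an absolute constant, however many hidden units feed the pixel.

\subsection{Linear Width Suffices}

\begin{theorem}[Compression]\label{t:compress}
Let $p$ be an RBM with gap at least $\delta$ and load at most $A$, where $A\ge1$, and let $\varepsilon\in(0,1)$. There is a function $G$, equal to an affine function plus a one-hidden-layer ReLU network of width at most
\[
n\cdot\exp\big((2A/(\delta\varepsilon))^{C}\big),
\]
such that the distribution $q\propto e^{G}$ on $\{0,1\}^n$ satisfies
\[
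\KL(p\|q)\le\varepsilon n
\qquad\text{and}\qquad
q(v)\le e^{\varepsilon n}p(v)\ \text{ for every } v .
\]
\end{theorem}

The second conclusion also gives $\KL(q\|p)\le\varepsilon n$. The compressed model is an energy-based model, but it need not be an RBM.

The proof uses the gap twice. On the visible side, it limits how far the input of an active unit overshoots its threshold. On the hidden side, it limits the total activity of units that respond only to rare patterns. The contributions of such units are nonnegative, so deleting them cannot increase the partition function. What remains can be subsampled.

\section{Learning Restricted Boltzmann Machines}
An estimator maps $N$ independent samples of $v\sim p$ to a distribution $\hat q$ on $\{0,1\}^n$. Its {\em risk} at $p$ is $\E\,\KL(p\|\hat q)$.

\subsection{Sample Complexity}

\begin{theorem}[Upper Bound]\label{t:learn}
Let $A\ge1$ and $\varepsilon\in(0,1)$. If $N\ge n\exp\big((2A/(\delta\varepsilon))^{C}\big)$, there is an estimator with risk at most $\varepsilon n$ at every RBM with $n$ pixels, gap at least $\delta$ and load at most $A$.
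\end{theorem}

Combining Theorems~\ref{t:load}, \ref{t:compress} and~\ref{t:learn} gives the main result.

\begin{corollary}[Linear Capacity]\label{c:main}
For all $\delta,B,\nu,\varepsilon$ there is a constant $K$ such that the following holds for every $n$. Each RBM in $\cR_n(\delta,B,\nu)$ has an approximation as in Theorem~\ref{t:compress} of width at most $Kn$. Moreover, $Kn$ examples suffice for risk at most $\varepsilon n$ over the whole class.
\end{corollary}

\begin{theorem}[Lower Bound]\label{t:lower}
There is $c>0$ such that, for all large $n$, every estimator that uses $N\le cn$ examples has risk at least $cn$ at some RBM in $\cR_n(1/4,1,1/4)$.
\end{theorem}

Thus the sample complexity of $\cR_n(\delta,B,\nu)$ is $\Theta(n)$ for fixed $\delta,\nu\le1/4$, fixed $B\ge1$ and any sufficiently small fixed $\varepsilon$.

\subsection{Binary Versus Softmax Hidden Layers}
A {\em softmax machine} has one categorical hidden variable $h$, with any finite number of values, and $p(v,h)\propto\exp(w_h\cdot v+a_h)$. Its pixels are again independent given $h$, and Definition~\ref{d:gap} applies unchanged. Corollary~\ref{c:main} fails for these models.

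\begin{theorem}[Softmax Machines]\label{t:softmax}
There is $c>0$ with the following property. Suppose an estimator using $N$ examples has risk at most $cn$ at every softmax machine with $n$ pixels, gap at least $\delta$, weights in $[-\log3,\log3]$, and pixel marginals in $[1/4,3/4]$.
\begin{enumerate}
\item[(a)] If $\delta\le c$ is fixed and $n$ is large enough, then $N\ge n^{\exp(c/\delta)}$.
\item[(b)] If $\delta=c/\log n$ and $n$ is large enough, then $N\ge\exp(cn/\log n)$.
\end{enumerate}
\end{theorem}

At the gap in (b), Theorem~\ref{t:learn} learns RBMs of bounded load from quasi-polynomially many examples.

\subsection{Computational Complexity}
These results are statistical. The estimator in Theorem~\ref{t:learn} averages over $\exp(O(n^2))$ models, and we make no claim about maximum likelihood, Contrastive Divergence, or the gradient estimator of~\cite{skr}. The constant $K$ in Corollary~\ref{c:main} is doubly exponential in a power of $1/(\delta\nu)$. When the load is bounded directly, for instance by a constraint $\|W\|_F^2=O(n)$, the constant is singly exponential and the assumptions on $B$ and $\nu$ are not needed.

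\section{Related Work}

\paragraph{Representation and learning of RBMs.}
Le Roux and Bengio~\cite{leroux} prove universal approximation, and Martens et al.~\cite{martens} relate the size and weights of RBMs to those of threshold networks. Bresler, Koehler and Moitra~\cite{bkm} learn ferromagnetic RBMs of bounded degree. Goel, Klivans and Koehler~\cite{gkk} learn RBMs under bounds on the $\ell_1$ norms of the weights. These algorithms have running-time guarantees, which we do not provide. In $\cR_n(\delta,B,\nu)$, on the other hand, degrees and $\ell_1$ norms are unbounded. The subsampling step in Theorem~\ref{t:compress} is Maurey's method, applied to neural networks by Barron~\cite{barron}. That method needs a norm bound, and our work lies in deriving one from the gap. The estimator is the progressive mixture rule; see Yang and Barron~\cite{yb}.

\paragraph{Mixing and learning.}
Koehler, Heckett and Risteski~\cite{khr} bound the statistical cost of score matching and pseudolikelihood by isoperimetric constants together with the complexity of the model class. Koehler, Lee and Vuong~\cite{klv} analyze chains initialized at the data. Here the complexity of the class is itself the quantity that mixing controls. The recent paper~\cite{easier} studies distribution learning under covariance bounds for tilts of the target. Bizeul and Klartag~\cite{bk} and Chandrasekaran et al.~\cite{cgmv} learn functions under log-concave measures and graphical models, by polynomial approximation. Feng, Guo and Yang~\cite{fgy} prove rapid mixing for a class of positively weighted RBMs. We know of no earlier bound on the width or sample complexity of RBMs that comes from the spectral gap and is independent of $n_H$.

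\paragraph{Tools.}
Lemma~\ref{l:tail} is a variant of the Gromov--Milman argument~\cite{gm}. The gap computation in Theorem~\ref{t:lower} follows the Gaussian decomposition of Bauerschmidt and Bodineau~\cite{bb}. Theorem~\ref{t:softmax} removes the low frequencies of a torus by passing to a quotient, an idea that Khot and Naor~\cite{kn} used to prove non-embeddability theorems.

\section{Conclusions}
For RBMs with bounded weights and non-degenerate pixels, a constant spectral gap limits both the useful width and the sample complexity to $O(n)$, at any fixed accuracy per pixel. This supports the link between mixing and generalization suggested in~\cite{skr}, and the softmax example shows that the link depends on the architecture. We do not know whether the assumptions on $B$ and $\nu$ can be dropped, what the correct dependence on $\delta$ is, or whether an efficient estimator exists.

\section{Appendix}

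\subsection{Proof of Proposition~\ref{p:dense}}
\begin{proof}
As $k\to\infty$, the contribution to $F$ of $k$ hidden units with weights $w$ and bias $\log(\lambda/k)$ tends to $\lambda e^{w\cdot v}$. So it suffices to show that the closed convex cone generated by the affine functions and the functions $e^{w\cdot v}$, $\|w\|_\infty\le B$, contains every function on the cube.

If it does not, some nonzero signed measure $\kappa$ annihilates the affine functions and satisfies $\int e^{w\cdot v}d\kappa\ge0$ for all such $w$. Let $r\ge2$ be the least degree of a nonzero moment of $\kappa$. Since $v_i^2=v_i$, the polynomial $w\mapsto\int(w\cdot v)^rd\kappa$ is multilinear. It is nonzero and homogeneous, so it is negative at some $w$. Then $\int e^{tw\cdot v}d\kappa<0$ for small $t>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{t:load}}
Let $\xi$ be a sum of independent random variables, each confined to an interval of length $B$, and let $S=\Var\xi$. The centered third absolute moments sum to at most $BS$. By the Berry--Esseen theorem, whose constant is less than $1$~\cite{shev}, the distribution function of $\xi$ is within $B/\sqrt S$ of the normal one with the same mean and variance. Hence
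\begin{equation}\label{e:anti}
\Pr(|\xi|\le r)\le\frac{r+2B}{\sqrt S}\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{l:log}
Every such $\xi$ satisfies $\Var\log(B+|\xi|)\le20$.
\end{lemma}
\begin{proof}
Let $M=B+\sqrt{\E\xi^2}$ and $X=(B+|\xi|)/M$. Then $\E X\le1$, so $\Pr(X>e^t)\le e^{-t}$. We claim that $\Pr(X<x)\le4x^{2/3}$ for all $x>0$.

This is trivial if $x\ge1/8$ or $xM\le B$. Otherwise $\sqrt{\E\xi^2}\ge7M/8$, and it suffices to bound $\Pr(|\xi|\le xM)$. If $\sqrt S\ge x^{1/3}M$, then~\eqref{e:anti} gives the bound $3x^{2/3}$. If $\sqrt S<x^{1/3}M\le M/2$, then $|\E\xi|\ge\sqrt{33}\,M/8$, so $|\E\xi|-xM\ge M/2$. Chebyshev's inequality then gives the bound $4x^{2/3}$. This proves the claim, and
\[
\Var\log(B+|\xi|)\le\E\log^2X\le\int_0^\infty2t\big(e^{-t}+4e^{-2t/3}\big)\,dt=20.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:load}]
{\em The input of a pixel is usually bounded.}
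Let $g=\log(B+|\theta_i|)$, a function of $h$. Lemma~\ref{l:log} applies to $\theta_i$ conditionally on $v$, so~\eqref{e:gap} gives $\Var g\le20/\delta$.

Applying~\eqref{e:gap} to $v_i$ gives $\E\sigma'(\theta_i)\ge\delta\nu/2$. Put $r_0=\log(4/(\delta\nu))$. Since $\sigma'(\theta)\le\min(1/4,e^{-|\theta|})$, it follows that $\Pr(|\theta_i|\le r_0)\ge\delta\nu$. By Chebyshev's inequality,
\[
\E g\le\log(B+r_0)+\sqrt{20/(\delta^2\nu)}.
\]
Define $R$ by $\log(B+R)=\log(B+r_0)+\sqrt{20/(\delta^2\nu)}+\sqrt{2000/\delta^3}$. A second use of Chebyshev's inequality gives
\begin{equation}\label{e:tight}
\Pr(|\theta_i|>R)\le\delta^2/100 .
\end{equation}

{\em A large load contradicts~\eqref{e:tight}.}
Suppose that $A_i\ge16(R+2B)^2/\delta$. Let
\[
Q=\sum_jW_{ij}^2h_j,\qquad S=\Var(\theta_i\mid v)=\sum_jW_{ij}^2\sigma'(u_j).
\]
Then $\E Q=A_i$, $S\le\E[Q\mid v]$, and $\Var(Q\mid v)\le B^2S$. By~\eqref{e:gap}, $\Var Q\le B^2A_i/\delta\le A_i^2$. Therefore $\E S^2\le\E Q^2\le2A_i^2$.

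Applying~\eqref{e:gap} to each $h_j$ gives $\E\sigma'(u_j)\ge\delta\mu_j/2$, so $\E S\ge\delta A_i/2$. The Paley--Zygmund inequality yields
\[
\Pr(S\ge\delta A_i/4)\ge\frac{(\E S)^2}{4\,\E S^2}\ge\frac{\delta^2}{32}.
\]
On this event $\sqrt S\ge2(R+2B)$, so $\Pr(|\theta_i|>R\mid v)\ge1/2$ by~\eqref{e:anti}. Thus $\Pr(|\theta_i|>R)\ge\delta^2/64$, contradicting~\eqref{e:tight}. We conclude that
\[
A_i<16(R+2B)^2/\delta\le B^2\exp\big(C\delta^{-3/2}\nu^{-1/2}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:compress}}
Put $\rho=\sqrt{3/\delta}$.

\begin{lemma}\label{l:tail}
Let $e$ be a unit vector and $t=e\cdot(v-\E v)$. Then $\E t^2\le1/(4\delta)$. Whenever $\Pr(t>r)\le2/3$,
\[
\E(t-r)_+\le\rho\,\Pr(t>r).
\]
Moreover $\E[t^2;|t|>T]\le C\delta^{-1}e^{-c\sqrt\delta\,T}$ for all $T\ge0$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{e:gap} and $\Var(t\mid h)\le1/4$.

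Let $f=(t-r)_+$ and $\pi=\Pr(t>r)$. Let $v^{(i)}$ be $v$ with pixel $i$ resampled given $h$. Then $(f(v)-f(v^{(i)}))_+\le|e_i|\mathbf 1\{t>r\}$. The Efron--Stein inequality gives
\[
\Var(f\mid h)\le\sum_i\E\big[(f(v)-f(v^{(i)}))_+^2\mid h\big]\le\Pr(t>r\mid h).
\]
Hence $\Var f\le\pi/\delta$. Since $(\E f)^2\le\pi\E f^2\le\frac23\E f^2$, we have $\E f^2\le3\Var f$. So $(\E f)^2\le3\pi^2/\delta$, which is the second claim.

By Markov's inequality, the second claim gives $\Pr(t>r+2\rho)\le\Pr(t>r)/2$. Also $\Pr(t>2\rho)\le1/48$. Iterating for $t$ and $-t$ gives $\Pr(|t|>2\rho k)\le2^{-k}$ for all integers $k\ge1$, which implies the last claim.
\end{proof}

We record one consequence. We have $\spl(u)\le2\sigma(u)+(u-\log3)_+$ for all $u$. Also $\sigma(u)\ge3/4$ for $u>\log3$, so $\Pr(u_j>\log3)\le\frac43\mu_j\le\frac23$. By Lemma~\ref{l:tail}, every event $\cE$ that contains $\{u_j>\log3\}$ satisfies
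\begin{equation}\label{e:over}
\E[\spl(u_j);\cE]\le\big(2+\tfrac43\rho|w_j|\big)\E[\sigma(u_j);\cE]
\le3\rho\max(1,|w_j|)\,\E[\sigma(u_j);\cE].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:compress}]
Discard the units with $w_j=0$, which add a constant to $F$. Put
\[
\eta=\varepsilon/15,\qquad s=3\rho A/\eta,\qquad M=3\rho^2sA/\eta,\qquad \lambda_j=\mu_j|w_j|^2 .
\]
Then $\sum_j\lambda_j\le An$. Below, ``polynomial'' means at most $(2A/(\delta\varepsilon))^C$. We repeatedly use $\sigma(u+y)\le e^{|y|}\sigma(u)$.

\medskip\noindent{\em Step 1: units of large norm.}
Call $j$ large if $|w_j|>s$, and small otherwise. By~\eqref{e:over},
\begin{equation}\label{e:large}
\sum_{j\text{ large}}\E\spl(u_j)\le3\rho\sum_{j\text{ large}}\mu_j|w_j|\le3\rho An/s=\eta n .
\end{equation}

\medskip\noindent{\em Step 2: rare activations.}
Let $\bar u_j=\E u_j$, $Y_j=u_j-\bar u_j$ and $t_j=Y_j/|w_j|$. Define
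\[
\psi_j(y)=\spl(\bar u_j+y)-\spl(\bar u_j)-\sigma(\bar u_j)\,y\ \ge\ 0 .
\]
By~\eqref{e:gap}, $\Var\theta_i\le A_i/\delta$. Therefore
\begin{equation}\label{e:cov}
\sum_j\E\big[(\sigma(u_j)-\sigma(\bar u_j))Y_j\big]
=\sum_j\Cov(h_j,u_j)=\sum_i\Cov(v_i,\theta_i)
\le\frac12\sum_i\sqrt{A_i/\delta}\le\frac{\rho An}{2}.
\end{equation}
Every integrand on the left is nonnegative.

For a small unit $j$, let $\cE_j=\{Y_j>M\}$ if $\bar u_j\le-M$, and let $\cE_j$ be empty otherwise. In the first case $\cE_j$ contains $\{u_j>\log3\}$. On $\cE_j$ we have $\psi_j(Y_j)\le\spl(u_j)$ and
\[
\sigma(u_j)\ge\sigma(\bar u_j+M)\ge\tfrac12e^{\bar u_j+M}\ge2\sigma(\bar u_j).
\]
Hence $\sigma(u_j)\le\frac2M(\sigma(u_j)-\sigma(\bar u_j))Y_j$ on $\cE_j$. By~\eqref{e:over} and~\eqref{e:cov},
\begin{equation}\label{e:rare}
\sum_{j\text{ small}}\E[\psi_j(Y_j);\cE_j]\le3\rho s\cdot\frac2M\cdot\frac{\rho An}2=\eta n .
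\end{equation}

\medskip\noindent{\em Step 3: truncation.}
For a small unit, Chebyshev's inequality gives $\Pr(Y_j\ge-\rho s)\ge3/4$. Thus
\begin{equation}\label{e:mean}
\sigma(\bar u_j)\le2e^{\rho s}\mu_j .
\end{equation}
Outside $\cE_j$, the function $\sigma'$ is at most $e^M\sigma(\bar u_j)$ between $\bar u_j$ and $u_j$. If $\bar u_j\le-M$, this holds because $\sigma'\le\sigma$ and $Y_j\le M$. If $\bar u_j>-M$, it holds because $e^M\sigma(\bar u_j)\ge1/2$. By Taylor's formula and~\eqref{e:mean}, $\psi_j(Y_j)\le e^{M+\rho s}\lambda_jt_j^2$ outside $\cE_j$. Lemma~\ref{l:tail} therefore provides a polynomial $T$, depending only on $A,\delta,\varepsilon$, such that
\begin{equation}\label{e:trunc}
\sum_{j\text{ small}}\E\big[\psi_j(Y_j);\ \cE_j^c\cap\{|t_j|>T\}\big]\le\eta n .
\end{equation}

Let $\chi(t)=\min(1,(T+1-|t|)_+)$ and $g_j(t)=\chi(t)\psi_j(|w_j|t)/\lambda_j$. The function $t\mapsto\psi_j(|w_j|t)/\lambda_j$ and its derivative vanish at $0$. By~\eqref{e:mean}, its second derivative is at most $2e^{\rho s+s(T+1)}$ on $|t|\le T+1$. So $g_j$ takes values in $[0,L]$ and is $L$-Lipschitz, where
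\[
L=4(T+1)^2e^{\rho s+s(T+1)}.
\]
Define the affine function $\ell=b\cdot v+\sum_{j\text{ small}}(\spl(\bar u_j)+\sigma(\bar u_j)Y_j)$, and let
\[
F_0=\ell+\sum_{j\text{ small}}\lambda_jg_j(t_j).
\]
Then $F-F_0=\sum_{j\text{ large}}\spl(u_j)+\sum_{j\text{ small}}(1-\chi(t_j))\psi_j(Y_j)$. By~\eqref{e:large}, \eqref{e:rare} and~\eqref{e:trunc},
\begin{equation}\label{e:minor}
F_0\le F\ \text{ everywhere},\qquad \E(F-F_0)\le3\eta n .
\end{equation}

\medskip\noindent{\em Step 4: rounding.}
Let $\beta=\eta/(AL)$. We round three objects.
\begin{itemize}
\item Let $\tilde g_j$ be piecewise linear with knots in $\beta\Z$, equal at each knot to $g_j$ rounded down to a multiple of $\eta/A$. It takes values in $[0,L]$, vanishes outside $[-T-2,T+2]$, and is within $2\eta/A$ of $g_j$.
\item Let $\bar v$ be $\E v$ rounded down to the grid $(\beta/\sqrt n)\Z^n$.
\item Let $e_j$ be obtained from $w_j/|w_j|$ by rounding each coordinate, independently and without bias, to an adjacent point of $(\beta/\sqrt n)\Z$. Then $|e_j|\le2$.
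\end{itemize}
For each fixed $v$, the random variable $(e_j-w_j/|w_j|)\cdot(v-\bar v)$ has second moment at most $\beta^2$. Also $|\bar v-\E v|\le\beta$. Hence, for every $v$,
\begin{equation}\label{e:round}
\big|\E_{e_j}\tilde g_j(e_j\cdot(v-\bar v))-g_j(t_j)\big|\le2\eta/A+2L\beta=4\eta/A .
\end{equation}

\medskip\noindent{\em Step 5: subsampling.}
Draw $k=\lceil nA^2L^2/\eta^2\rceil$ independent random functions $f_1,\dots,f_k$ as follows. With probability $\lambda_j/(An)$, choose the small unit $j$, draw a fresh $e_j$, and take $v\mapsto\tilde g_j(e_j\cdot(v-\bar v))$. With the remaining probability take the zero function.

For a fixed $v$, Hoeffding's inequality shows that $\frac1k\sum_rf_r(v)$ differs from its mean by more than $\eta/A$ with probability at most $2e^{-2n}$. Since $2^{n+1}e^{-2n}<1$, some outcome has deviation at most $\eta/A$ at every $v$. Fix this outcome. Let $\tilde\ell$ be $\ell$ with its linear coefficients rounded to $\eta\Z$, and put
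\begin{equation}\label{e:G}
G=\tilde\ell+\frac{An}{k}\sum_{r=1}^kf_r .
\end{equation}
By~\eqref{e:round}, $|G-F_0|\le6\eta n$ everywhere. Each $f_r$ is a linear combination of $O((T+1)/\beta)$ ReLU units, so $G$ has the stated width.

By~\eqref{e:minor}, $G-F\le6\eta n$ everywhere and $\E(F-G)\le9\eta n$. Let $\zeta=\log\E_pe^{G-F}$. Then $\zeta\le6\eta n$, and $\zeta\ge-9\eta n$ by Jensen's inequality. Since $\log(q/p)=G-F-\zeta$, both $\KL(p\|q)$ and $\max_v\log(q(v)/p(v))$ are at most $15\eta n=\varepsilon n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:learn}}
\begin{proof}
We obtain risk $3\varepsilon n$, which suffices after rescaling $\varepsilon$. Let $q\propto e^G$ be given by~\eqref{e:G}.

{\em Bounding the affine part.}
The nonlinear part of $G$ lies in $[0,ALn]$. Let $R=3+\log(1/\varepsilon)$. Clip the linear coefficients of $\tilde\ell$ at $\pm(AL+R)n$, and call the resulting distribution $q'$. Under both $q$ and $q'$, each clipped pixel takes its disfavored value with probability at most $e^{-Rn}$. Conditionally on no clipped pixel doing so, $q$ and $q'$ coincide. Hence
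\[
q(v)\le q'(v)+ne^{-Rn}\le q'(v)+\varepsilon2^{-n}.
\]
The distribution $q''=(q'+\varepsilon2^{-n})/(1+\varepsilon)$ therefore satisfies $\KL(p\|q'')\le2\varepsilon n$.

{\em Counting.}
The numbers $T,L,\beta,k$ do not depend on $p$. There are at most $(1+\sqrt n/\beta)^n$ choices of $\bar v$, and at most $(2(AL+R)n/\eta+3)^n$ choices of linear coefficients. Comparing volumes shows that the ball of radius $2$ contains at most $(13/\beta)^n$ points of $(\beta/\sqrt n)\Z^n$. The number of possible functions $\tilde g_j$ is at most $(1+AL/\eta)^{(2T+4)/\beta+1}$. So all the distributions $q''$ lie in one finite set $\cQ$ with
\[
\log|\cQ|\le n^2\exp\big((2A/(\delta\varepsilon))^C\big).
\]

{\em The estimator.}
Put the uniform prior on $\cQ$. Let $q_r$ be the posterior predictive distribution after $r$ examples, and let $\hat q=\frac1{N+1}\sum_{r=0}^Nq_r$. By convexity and the chain rule,
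\[
\E\KL(p\|\hat q)\le\frac1{N+1}\KL\Big(p^{\otimes(N+1)}\,\Big\|\,\frac1{|\cQ|}\sum_{\tilde q\in\cQ}\tilde q^{\otimes(N+1)}\Big)
\le2\varepsilon n+\frac{\log|\cQ|}{N+1}.
\]
This is at most $3\varepsilon n$ for the stated $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}
We use two remarks here and in the next proof. First, by convexity, replacing a randomized estimator by its mean given the data does not increase its risk. So we consider deterministic estimators. Second, for fixed $n$ and $N$ the risk is lower semicontinuous in $p$. So it suffices to find a hard distribution that is a limit of models in the class.

\begin{proof}
Use spins $x=2v-1$. For a symmetric matrix $J$ with zero diagonal and $\|J\|_{\rm op}\le1/4$, let $p_J(x)=\exp(x^{\mathsf T}Jx/2)/Z(J)$.

{\em Each $p_J$ is a limit of models in the class.}
Put $\Gamma=J+I/4$, so that $0\preceq\Gamma\preceq I/2$. Let $z=\Gamma^{1/2}x+g$, with $g$ an independent standard Gaussian vector. Given $z$, the spins are independent with means $\tanh\vartheta_i$, where $\vartheta=\Gamma^{1/2}z$.

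The density of $z$ is proportional to $e^{-|z|^2/2}\prod_i\cosh\vartheta_i$, and its negative logarithm has Hessian at least $I/2$. The Brascamp--Lieb inequality~\cite{bl} gives $\Var\varphi(z)\le2\E|\nabla\varphi(z)|^2$ for smooth $\varphi$. For $\varphi(z)=\E[f(x)\mid z]$, Bessel's inequality gives
\[
|\nabla\varphi|^2=|\Gamma^{1/2}\Cov(f,x\mid z)|^2\le\tfrac12\Var(f\mid z).
\]
Hence $\Var f\le2\E\Var(f\mid z)$, so $(x,z)$ has gap at least $1/2$.

For each column $\gamma$ of $\Gamma^{1/2}$, take $k$ hidden $\pm1$ spins with weight vector $\gamma/\sqrt k$ and no bias. As $k\to\infty$, the visible marginal of this RBM tends to $p_J$. By the central limit theorem, its visible transition matrix tends to that of $x\to z\to x'$. Its pixel marginals equal $1/2$ by symmetry, and its individual weights tend to $0$. For large $k$ it therefore belongs to $\cR_n(1/4,1,1/4)$.

{\em A large separated family.}
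Consider the symmetric matrices with zero diagonal and off-diagonal entries $\pm1/(12\sqrt n)$. A random symmetric sign matrix has norm $(2+o(1))\sqrt n$ with high probability~\cite{fk}. So for large $n$ at least half of these matrices have norm at most $1/4$. Among them, greedy selection gives a set $\mathcal J$ of size $e^{cn^2}$ in which any two differ in at least a quarter of their off-diagonal entries. Thus $\|J-J'\|_F^2\ge cn$ for distinct $J,J'\in\mathcal J$.

Let $\Delta=J'-J$. The previous construction applies at every point of the segment $J+t\Delta$, $t\in[0,1]$. There $\vartheta=\Gamma x+\Gamma^{1/2}g$, and the gap gives $\E(y\cdot x)^2\le2|y|^2$ for every vector $y$. Hence $\E\vartheta_i^2\le1$, and $\Pr(|\vartheta_i|\le2,\ |\vartheta_l|\le2)\ge1/2$. Keeping only the second-order terms of the conditional variance given $z$,
\[
\frac{d^2}{dt^2}\log Z(J+t\Delta)=\Var(x^{\mathsf T}\Delta x/2)
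\ge\sum_{i<l}\Delta_{il}^2\,\E\big[\cosh^{-2}\vartheta_i\,\cosh^{-2}\vartheta_l\big]\ge cn .
\]
Consequently there is an absolute constant $c_1>0$ with
\[
\sum_x\sqrt{p_J(x)p_{J'}(x)}=\frac{Z((J+J')/2)}{\sqrt{Z(J)Z(J')}}\le e^{-c_1n}.
\]

{\em Counting outputs.}
Take any $L_0=\lfloor e^{c_1n}/4\rfloor$ members of $\mathcal J$. For each of them, let $S_J$ be the set where $p_J$ exceeds all the other chosen laws. These sets are disjoint, and $p_J(S_J)\ge1-L_0e^{-c_1n}\ge3/4$. Any distribution $q$ gives one of them mass at most $1/L_0$. For that $J$ and large $n$,
\[
\KL(p_J\|q)\ge\tfrac34\log L_0-\log2\ge c_1n/2 .
\]
So each $q$ has $\KL(p_J\|q)<c_1n/2$ for fewer than $L_0$ members of $\mathcal J$. An estimator has at most $2^{nN}$ outputs. If $N\le cn$ with $c$ small, then $2^{nN}L_0<|\mathcal J|$. Hence some $p_J$ has divergence at least $c_1n/2$ from every output.
\end{proof}

\subsection{Proof of Theorem~\ref{t:softmax}}
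\begin{proof}
Let $H_2$ be the binary entropy. Define $c_0>0$ by $\E H_2(\frac12+\frac14\tanh g)=\log2-c_0$, where $g$ is standard normal. Fix an integer $D_0\ge2$ with $4\pi^2/D_0^2\le c_0/4$. We work with integers $r\ge1$, $d=20r$, $D=D_0d$ and a large $m$, subject to
\begin{equation}\label{e:par}
d\le m\le n,\qquad m\log D\le c_0n/4 .
\end{equation}

\medskip\noindent{\em Step 1: a lattice with no short vectors.}
The number of $\alpha\in\Z^m$ with $|\alpha|^2\le r$ is at most
\[
\binom{2m+r}{r}\le(3em/r)^r\le Q:=(2m/d)^{8r}.
\]
Choose a prime $P\in[4Q,10Q]$ and a uniformly random $\omega\in\{0,\dots,P-1\}^m$. Let
\[
\Lambda=\{\alpha\in\Z^m:\alpha\cdot\omega\equiv0\bmod P\}.
\]
With probability at least $3/4$, every nonzero $\alpha\in\Lambda$ has $|\alpha|^2>r$.

Let $\mathcal T$ contain one vector from each pair $\pm\alpha$ of vectors in $\{0,\pm1\}^m$ with exactly $d$ nonzero entries. Put $\mathcal A=\mathcal T\cap\Lambda$ and $K=|\mathcal A|$. Any two members of $\mathcal T$ are linearly independent modulo $P$, so the events $\{\alpha\in\Lambda\}$ are pairwise independent. We have
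\[
K_0:=\E K=\frac{2^{d-1}}P\binom md\ge\frac{(2m/d)^{0.6d}}{20}\ge100m^2 .
\]
The last inequality holds for large $m$ at $d=20$ and at $d=m$, and hence between them by concavity of $d\log(2m/d)$.

Also $\Var K\le K_0$. The matrix $\sum_{\alpha\in\mathcal A}\alpha\alpha^{\mathsf T}$ has mean $K_0(d/m)I$, and its expected squared Frobenius deviation is at most $K_0d^2$. By Chebyshev's inequality we can fix $\omega$ such that every nonzero $\alpha\in\Lambda$ has $|\alpha|^2>r$ and
\begin{equation}\label{e:iso}
K\ge\frac{(2m/d)^{0.6d}}{40},\qquad
\frac1K\sum_{\alpha\in\mathcal A}\alpha\alpha^{\mathsf T}\preceq\frac{4d}{m}I .
\end{equation}

\medskip\noindent{\em Step 2: a random Lipschitz map.}
Let $z$ be uniform on the torus $(\R/2\pi\Z)^m$, and put
\[
\phi(z)=K^{-1/2}\big(\cos(\alpha\cdot z),\ \sin(\alpha\cdot z)\big)_{\alpha\in\mathcal A}\in\R^{2K}.
\]
Then $|\phi|=1$ and $\E\phi\phi^{\mathsf T}=I/(2K)$. By~\eqref{e:iso}, the Jacobian satisfies $\|\nabla\phi\|_{\rm op}\le2\sqrt{d/m}$. Let $\Xi$ be an $n\times2K$ standard Gaussian matrix, and let $X(z)=\Xi\phi(z)$.

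An $n\times m$ standard Gaussian matrix has norm greater than $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$~\cite{ds}. So at each fixed $z$ we have $\|\nabla X(z)\|_{\rm op}\le8\sqrt{dn/m}$, except with probability $e^{-2n}$. Consider the grid with $D$ equally spaced points on each circle. Call $\Xi$ {\em good} if this bound holds at all $D^m$ grid points. By~\eqref{e:par}, $\Xi$ is good with probability at least $1-e^{-n}$.

In terms of the vectors $\zeta_l=(\cos z_l,\sin z_l)$, the matrix $\nabla X(z)$ is a homogeneous polynomial of degree $d$ that is affine in each $\zeta_l$. Each $\cos(\pi/D)\zeta_l$ is a convex combination of the $D$ grid points on its circle. Hence $\cos(\pi/D)^d\,\nabla X(z)$ is a convex combination of values of $\nabla X$ on the grid. Since $\cos(\pi/D)^d\ge1/2$, a good $\Xi$ satisfies
\begin{equation}\label{e:lip}
\|\nabla X(z)\|_{\rm op}\le16\sqrt{dn/m}\qquad\text{for all }z .
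\end{equation}

\medskip\noindent{\em Step 3: the model and its gap.}
Given $z$, let the pixels be independent with means $\frac12+\frac14\tanh X_i(z)$. Let $p_\Xi$ be the visible marginal.

For a function $f$ of $v$, write $\E[f\mid z]=\bar f(X(z))$, where $\bar f(y)$ is the expectation of $f$ under independent pixels with means $\frac12+\frac14\tanh y_i$. We have $|\partial_i\bar f|\le|\Cov(f,v_i\mid z)|/(4\Var(v_i\mid z))$ and $\Var(v_i\mid z)\ge3/16$. Bessel's inequality gives $|\nabla\bar f|^2\le\Var(f\mid z)/3$.

The function $\bar f\circ X$ is invariant under $z\mapsto z+2\pi\omega/P$, so its Fourier support lies in $\Lambda$. For good $\Xi$, Parseval's identity and~\eqref{e:lip} give
\[
\Var\E[f\mid z]\le\frac1r\,\E|\nabla(\bar f\circ X)|^2\le\frac{5120\,n}{3m}\,\E\Var(f\mid z).
\]
So $(v,z)$ has gap at least $m/(1708n)$.

Restricting $z$ to finer and finer grids gives softmax machines with the required weights and marginals. Their visible laws and transition matrices converge to those of $(v,z)$. Thus, for good $\Xi$, the law $p_\Xi$ is a limit of such machines with gap at least $m/(2000n)$.

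\medskip\noindent{\em Step 4: the model has low entropy.}
Let $\hat z$ be the point nearest to $z$ in the grid of Step 2. Fix $\Xi$. Bounding each Bernoulli divergence by its $\chi^2$ divergence,
\[
I(v;z)\le H(\hat z)+\E\KL\big(p(\cdot\mid z)\,\|\,p(\cdot\mid z=\hat z)\big)
\le m\log D+\tfrac13\E|X(z)-X(\hat z)|^2 .
\]
The average of $|X(z)-X(\hat z)|^2$ over $\Xi$ is $n|\phi(z)-\phi(\hat z)|^2\le4\pi^2dn/D^2\le c_0n/4$. The average of $H(v\mid z)$ over $\Xi$ is $n(\log2-c_0)$. Hence
\begin{equation}\label{e:ent}
\E_\Xi H(p_\Xi)\le n(\log2-c_0/2).
\end{equation}

\medskip\noindent{\em Step 5: a new example looks uniform.}
Draw $\Xi$, then $N$ training examples with hidden values $z^1,\dots,z^N$, and a test example $(z,v)$. Reveal the training examples, all $z^l$ and $X(z^l)$, and $z$. Let $\Pi$ be the orthogonal projection onto the span of $\phi(z^1),\dots,\phi(z^N)$.

Given this information, the $X_i(z)$ are independent Gaussians with means $M_i=(\Xi\,\Pi\phi(z))_i$. Moreover $\E M_i^2=\E|\Pi\phi(z)|^2\le N/(2K)$. Since $\tanh$ is odd and $1$-Lipschitz, the test pixels are conditionally independent with means within $|M_i|/4$ of $1/2$. Cross-entropy is at least entropy, and $H_2(\frac12+y)\ge\log2-4y^2$. So every estimator $\tilde q$ satisfies
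\[
\E[-\log\tilde q(v)]\ge n\big(\log2-N/(8K)\big).
\]
If $N\le c_0K$, then by~\eqref{e:ent} its risk averaged over $\Xi$ is at least $3c_0n/8$.

Given an estimator $\hat q$, apply this to $\tilde q=(\hat q+2^{-n})/2$. The risk of $\tilde q$ never exceeds $(n+1)\log2$, and it exceeds the risk of $\hat q$ by at most $\log2$. Since $\Xi$ is good with probability at least $1-e^{-n}$, for large $n$ the estimator $\hat q$ has risk at least $c_0n/4$ at $p_\Xi$ for some good $\Xi$. In summary, risk at most $c_0n/5$ at all the stated machines with gap at least $m/(2000n)$ requires
\begin{equation}\label{e:N}
N>c_0(2m/d)^{0.6d}/40 .
\end{equation}

\medskip\noindent{\em Step 6: choice of parameters.}
Fix an absolute constant $c_2>0$ so small that $m\le c_2n/\log d$ implies $m\le n$ and $m\log D\le c_0n/4$.

For (a), let $d$ be the largest multiple of $20$ that is at most $\exp(c_2/(4000\delta))$, and let $m=\lfloor c_2n/\log d\rfloor$. For small $\delta$ and large $n$, \eqref{e:par} holds and $m/(2000n)\ge\delta$. Then~\eqref{e:N} gives $N\ge n^{d/2}\ge n^{\exp(c/\delta)}$.

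For (b), let $m=\lfloor c_2n/\log n\rfloor$ and $d=20\lfloor m/20\rfloor$. Then $m/(2000n)\ge c/\log n$, and~\eqref{e:N} gives $N\ge c_02^{0.6d}/40\ge\exp(cn/\log n)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{barron} A.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Trans.\ Inform.\ Theory}, 1993.
\bibitem{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. {\em J.\ Funct.\ Anal.}, 2019.
\bibitem{bk} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem{bl} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J.\ Funct.\ Anal.}, 1976.
\bibitem{bkm} G.~Bresler, F.~Koehler and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. {\em STOC}, 2019.
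\bibitem{cgmv} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. {\em Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{fgy} W.~Feng, H.~Guo and M.~Yang. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963, 2026.
\bibitem{fk} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. {\em Combinatorica}, 1981.
\bibitem{gkk} S.~Goel, A.~Klivans and F.~Koehler. From Boltzmann machines to neural networks and back again. {\em NeurIPS}, 2020.
\bibitem{gm} M.~Gromov and V.~Milman. A topological application of the isoperimetric inequality. {\em Amer.\ J.\ Math.}, 1983.
\bibitem{hinton} G.~Hinton. Training products of experts by minimizing contrastive divergence. {\em Neural Computation}, 2002.
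\bibitem{kn} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. {\em Math.\ Ann.}, 2006.
\bibitem{khr} F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. {\em ICLR}, 2023.
\bibitem{klv} F.~Koehler, H.~Lee and T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. {\em COLT}, 2025.
\bibitem{easier} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem{leroux} N.~Le Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. {\em Neural Computation}, 2008.
\bibitem{lwk} J.~Liu, W.~Wong and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. {\em Biometrika}, 1994.
\bibitem{martens} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. {\em NIPS}, 2013.
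\bibitem{skr} P.~Savarese, M.~Kakodkar and B.~Ribeiro. From Monte Carlo to Las Vegas: improving restricted Boltzmann machine training through stopping sets. {\em AAAI}, 2018. arXiv:1711.08442.
\bibitem{shev} I.~Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. {\em Doklady Math.}, 2010.
\bibitem{smolensky} P.~Smolensky. Information processing in dynamical systems: foundations of harmony theory. In {\em Parallel Distributed Processing}, 1986.
\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. {\em Ann.\ Statist.}, 1999.
\end{thebibliography}
\end{document}
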